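# THE RATE OF TRACE MINIMIZATION WITH A TRUNCATED CONJUGATE GRADIENT PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what is lost when the inner conjugate gradient (CG) process of the Sameh–Wisniewski algorithm for $Ax=\lambda Bx$ is stopped early. The results concern asymptotic rates, in exact arithmetic, of runs that converge to the invariant subspace of the $p$ smallest eigenvalues. If $A$ and $B$ commute and $m$ CG steps are taken, the worst-case rate is exactly the larger of the rate with exact solves and a polynomial minimax value of degree $m$. Thus, for $B=I$, positive definite $A$ and no shift, any $m\ge\sqrt{(\lambda_n-\lambda_{p+1})/(2\lambda_j)}$ gives the full rate $\lambda_j/\lambda_{p+1}$. Commutativity cannot be dropped. We then analyze the algorithm's own stopping test, for a simple eigenvalue and a fixed tolerance $\gamma$. The test can accept a solve that has barely reduced the error. With Ritz shifts the rate is nevertheless at most $\gamma$ for every pencil, and this is sharp. Without shifts the rate can be arbitrarily close to one, however fast exact solves would converge. For $B=I$, the loss is at most logarithmic in the condition number.

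## 1. Introduction

We consider the computation of the $p$ smallest eigenvalues of

$$Ax=\lambda Bx,\tag{1.1}$$

where $A$ and $B$ are real symmetric of order $n$ and $B$ is positive definite. The trace minimization algorithm of Sameh and Wisniewski [SaWi82] corrects each of $p$ Ritz vectors by applying CG to a projected linear system. Exact solves give inverse subspace iteration, and a single CG step gives a steepest descent method. The algorithm is meant to operate between these two. Its authors argue that inner accuracy beyond a certain point is wasted, and they detect that point from the energy of the next CG step. They prove a rate only for exact solves. Our question is what rate the truncated algorithm has.

Sameh and Tong [SaTo00] proved convergence with inexact solves. The standard quantitative result for inexact inverse iteration is that of Knyazev and Neymeyr [KnNe03]. If exact solves give the factor $\alpha$ and the solver has relative error $\gamma$, their factor is

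$$\alpha+\gamma(1-\alpha).\tag{1.2}$$

This is sharp over all preconditioners of that quality, and it exceeds $\alpha$ whenever $\gamma>0$. Golub and Ye [GoYe00] and Ye and Zhang [YeZh11] preserve linear convergence by prescribing geometrically decreasing inner tolerances, and tuned preconditioners can keep the resulting inner work bounded [RoSS09]. These analyses do not give the rate produced by a prescribed number of CG steps. With Ritz shifts the algorithm is of Jacobi–Davidson type [Nota02] and behaves locally like restarted CG. For a fixed restart length, the worst-case rate of restarted CG is classical [Fors68], [Gree79], and its limiting directions were recently studied in [CoST26].

In §3 we show that, for commuting $A$ and $B$, the inner and outer errors do not add. The worst-case rate with $m$ steps is $\max\{\alpha,E_m\}$, where $E_m$ is a polynomial minimax value. This holds for each such pencil and each wanted eigenvalue, simple or not. The proof treats Galerkin orthogonality as a quadratic constraint on the iteration, in the manner of the circle criterion; see [LeRP16], and [KlGT17] for exact line search.

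In §4 we turn to the stopping test. It uses the Hestenes–Stiefel lower bound for the CG error [HeSt52] with a look-ahead of one step. For a single system this bound is unreliable, and the usual remedy is a longer, adaptive look-ahead [StTi02], [MePT21]. Related tests are used in truncated Newton methods [NaSo90]. We show that, for a simple eigenvalue and Ritz shifts, no remedy is needed: the errors of the estimate do not accumulate over the outer iterations. For the unshifted algorithm they can. We know of no earlier rate for this test.

Norms without subscripts are Euclidean or Frobenius, $\|u\|_M^2=u^TMu$, and $T_m$ is the Chebyshev polynomial. We use two known results.

THEOREM 1.1 [HeSt52], [Gree97]. *Let $M$ be symmetric positive definite with condition number $\kappa$. Let $d_l$ be the CG iterates for $Md=u$, with $d_0=0$, held constant once the solution is reached. Put*

$$s_l=u-Md_l,\qquad \Delta_l=\|d_l-d_{l-1}\|_M^2 .$$

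*Then $d_l$ is the unique vector in $\mathcal K_l=\operatorname{span}(u,\dots,M^{l-1}u)$ with $s_l\perp\mathcal K_l$. The residuals are mutually orthogonal, the steps are mutually $M$-orthogonal, and $s_l$ is a combination of steps $l$ and $l+1$. Moreover,*

$$\|s_l\|_{M^{-1}}^2=\|u\|_{M^{-1}}^2-(\Delta_1+\dots+\Delta_l),\qquad \|s_l\|_{M^{-1}}\le\frac{\|u\|_{M^{-1}}}{\cosh(2l/\sqrt\kappa)} .$$

THEOREM 1.2 [HiPS77, §5]. *Let $\Psi$ be a smooth map, not necessarily invertible, near a fixed point. Suppose that $0<\zeta<1$ and that the derivative of $\Psi$ at that point has no eigenvalue of modulus $\zeta$. Then there is a $C^1$ manifold through the fixed point, tangent to the spectral subspace of the eigenvalues of modulus less than $\zeta$, whose points have orbits converging to the fixed point.*

## 2. The iteration near the solution

### 2.1. The algorithm

Let $\lambda_1\le\dots\le\lambda_p<\lambda_{p+1}\le\dots\le\lambda_n$ be the eigenvalues of (1.1), with $B$-orthonormal eigenvectors $x_i$. A *section* is a matrix $Y=[y_1,\dots,y_p]$ with

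$$Y^TBY=I,\qquad Y^TAY=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p),\qquad \sigma_1\le\dots\le\sigma_p.$$

Its residuals are $r_j=Ay_j-\sigma_jBy_j$.

Given the section $Y_k$, let $\Pi_k$ be the orthogonal projector onto $\{g:Y_k^TBg=0\}$. For each $j$, apply CG from zero to

$$\Pi_k(A-\nu_j^{(k)}B)\Pi_k\,g_j=\Pi_kAy_j .\tag{2.1}$$

The next section $Y_{k+1}$ spans the vectors $y_j-g_j$. The basic algorithm has $A$ positive definite and $\nu_j^{(k)}=0$. *Ritz shifts* are $\nu_j^{(k)}=\sigma_j^{(k)}$.

Throughout, we consider runs in which

$$\operatorname{range}Y_k\to\operatorname{span}(x_1,\dots,x_p)\tag{2.2}$$

and each sequence of shifts has a limit below $\lambda_{p+1}$. For the basic algorithm, (2.2) holds once the trace is less than $\lambda_1+\dots+\lambda_{p-1}+\lambda_{p+1}$. Indeed, one or more CG steps per column lower the trace by at least a fixed multiple of $\sum\|r_j\|^2$. Every limit point is therefore an invariant subspace, and only one has so small a trace.

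Fix a wanted eigenvalue $\lambda$, and let $J=\{j:\lambda_j=\lambda\}$. We assume that the shifts of the columns in $J$ have a common limit $\nu<(\lambda+\lambda_{p+1})/2$.

DEFINITION. The *rate* of the run for $\lambda$, and the rate of exact solves, are

$$\theta=\limsup_{k\to\infty}\ \max_{j\in J}\|r_j^{(k)}\|^{1/k},\qquad \alpha=\frac{|\lambda-\nu|}{\lambda_{p+1}-\nu}<1 .$$

### 2.2. Reduction to a fixed space

Let $\mathcal V=\operatorname{span}(x_{p+1},\dots,x_n)$, with orthogonal projector $\Pi$. The operators

$$M=\Pi(A-\nu B)|_{\mathcal V},\qquad H=\Pi(A-\lambda B)|_{\mathcal V}$$

are symmetric positive definite. Since $\Pi_k\to\Pi$, there are orthogonal matrices $U_k\to I$ that map $\mathcal V$ onto the range of $\Pi_k$. For $j\in J$, put

$$u_j=U_k^T\Pi_kAy_j,\qquad d_j=U_k^Tg_j .$$

Then $d_j$ is a CG iterate for a system $M_kd=u_j$ on $\mathcal V$, where $M_k$ may depend on $j$ and $M_k\to M$.

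LEMMA 2.1. *The norms of $u_j$ and $r_j$ are comparable, uniformly in $k$. With $\delta=\|[u_j^{(k)}]_{j\in J}\|$, there are orthogonal matrices $O_k$ such that*

$$[u_j^{(k+1)}]_{j\in J}=[u_j^{(k)}-Hd_j^{(k)}]_{j\in J}\,O_k+o(\delta).\tag{2.3}$$

The remainder is small relative to the columns in $J$, even if other columns converge more slowly.

*Proof.* We have $\Pi_kAy_j=\Pi_kr_j$ and $Y^Tr_j=0$. Hence $r_j=(I-BYY^T)\Pi_kr_j$, which proves the first assertion. The matrices in (2.1) are eventually uniformly positive definite on the range of $\Pi_k$. Therefore $g_j=O(\|r_j\|)=o(1)$ for every $j$.

Let $R=[r_j]$, $G=[g_j]$ and $Z=Y-G$. Since $Y^TBG=0$,

$$Z^TBZ=I+G^TBG,\qquad Z^TAZ=\Sigma-R^TG-G^TR+G^TAG .$$

These matrices are $I+o(1)$ and $\Sigma+o(1)$. Their off-diagonal entries in the columns $J$ are $o(\delta)$.

Write $Y_{k+1}=ZS$, so that $S^TS=I+o(1)$. For $j\in J$, consider the rows outside $J$ of

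$$(Z^TAZ-\sigma_j^{(k+1)}Z^TBZ)Se_j=0 .$$

Their diagonal block tends to the nonsingular matrix $\operatorname{diag}(\lambda_i-\lambda)_{i\notin J}$. Thus $S_{ij}=o(\delta)$ for $i\notin J$, $j\in J$. It follows that $S_{JJ}=O_k+o(1)$ with $O_k$ orthogonal.

Finally, $\Pi_{k+1}BZ=0$. For $j\in J$ this gives

$$\Pi_{k+1}Az_j=\Pi_{k+1}\bigl(r_j-(A-\sigma_jB)g_j\bigr)=u_j-Hd_j+o(\delta).$$

The other columns of $\Pi_{k+1}AZ$ are bounded. Multiplication by $S$ on the right and $U_{k+1}^T$ on the left gives (2.3). □

### 2.3. Realizing a given rate

Let $d(u)$ be the $m$th CG iterate for $Md=u$, and put $F(u)=u-Hd(u)$. Our lower bounds come from periodic directions of $F$. These may be unstable, so we must show that the algorithm can follow them.

LEMMA 2.2. *Use exactly $m$ CG steps, with either the constant shift $\nu$ or Ritz shifts. Suppose that $F^l(u_*)=\rho^lu_*$, where $0<\rho<1$, and that $\dim\mathcal K_m=m$ for each right-hand side $F^i(u_*)$, $0\le i<l$. Then some run satisfies (2.2) and has $\theta=\rho$. In this run one column is active, and the directions of its vectors $u^{(k)}$ approach those of the $F^i(u_*)$.*

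*Proof.* Let $j$ be the last index in $J$, and take $y_i=x_i$ for $i\ne j$. These columns remain eigenvectors. Write the active column, up to scale, as $x_j+\tau w$, where $w\in\mathcal V$ is a unit vector and $\tau$ is real.

The right-hand side of (2.1) is then $\tau\,\Pi_k(A-\lambda B)w$. A CG iterate is homogeneous in the right-hand side, and is smooth in the data where the Krylov vectors are independent. So, near the given orbit, the next column is proportional to $x_j+\tau\Gamma(\tau,w)$, where $\Gamma\in\mathcal V$ is smooth and

$$\Gamma(0,w)=H^{-1}F(Hw).$$

Let $\Psi$ be the $l$th iterate of $(\tau,w)\mapsto(\tau\|\Gamma\|,\Gamma/\|\Gamma\|)$. It is smooth near its fixed point $(0,w_*)$, where $w_*$ is the normalization of $H^{-1}u_*$. Near this point its first component is $\tau(\rho^l+o(1))$. Hence the coordinate $\tau$ is a left eigenvector of the derivative, with eigenvalue $\rho^l$.

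Apply Theorem 1.2 with $\zeta\in(\rho^l,1)$. The coordinate $\tau$ does not vanish identically on the resulting spectral subspace, so the manifold contains a point with $\tau\ne0$. Along its orbit, $\tau$ is multiplied by $\rho^l+o(1)$ every $l$ steps. The residual norm is comparable to $|\tau|$. □

## 3. A prescribed number of CG steps

Let $E_m$ be the infimum of the spectral radius of $I-Hq(M)$ over polynomials $q$ of degree less than $m$. Thus $E_m$ is the best rate obtainable by replacing CG with a fixed polynomial.

If $AB=BA$, we may take the $x_i$ to be common eigenvectors, with $Bx_i=\beta_ix_i$. In the corresponding orthonormal basis of $\mathcal V$, the operators $M$ and $H$ are diagonal, with entries

$$t_i=\beta_i(\lambda_i-\nu),\qquad h_i=\beta_i(\lambda_i-\lambda),\qquad i>p .$$

Then $E_m=\min_q\max_{i>p}|1-h_iq(t_i)|$. Taking for $q$ a small positive constant shows that $E_m<1$.

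THEOREM 3.1. *Let $AB=BA$. If every solve for the columns in $J$ takes at least $m$ CG steps, then*

$$\theta\le\max\{\alpha,E_m\}.\tag{3.1}$$

*If exactly $m$ steps are taken, with a constant shift or with Ritz shifts, equality holds for some starting section.*

*Proof.* Let $q$ attain $E_m$, and put

$$a_i=1-\frac{h_i}{t_i}=\frac{\lambda-\nu}{\lambda_i-\nu},\qquad c_i=1-h_iq(t_i).$$

Fix $\rho>\max\{\alpha,E_m\}$, so that $|a_i|,|c_i|<\rho$.

Consider a column in $J$, and write $v=u-Hd$. The CG residual $u-M_kd$ is orthogonal both to $d$ and to $q(M_k)u$. Consequently,

$$(u-Md)^T\bigl(d-q(M)u\bigr)=o(\|u\|^2).$$

The components of the two factors are $(t_i/h_i)(v_i-a_iu_i)$ and $-(v_i-c_iu_i)/h_i$. Therefore

$$\sum_{i>p}\frac{t_i}{h_i^2}(v_i-a_iu_i)(v_i-c_iu_i)=o(\|u\|^2).\tag{3.2}$$

For real scalars, expansion verifies the identity

$$\begin{aligned}
&2\rho^2(v-au)(v-cu)-(\rho^2-ac)(v^2-\rho^2u^2)\\
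&\qquad=\tfrac12(\rho+a)(\rho+c)(v-\rho u)^2+\tfrac12(\rho-a)(\rho-c)(v+\rho u)^2 .
\end{aligned}\tag{3.3}$$

Its right side is nonnegative when $|a|,|c|\le\rho$. Define the positive definite form

$$V(u)=\sum_{i>p}\frac{t_i}{h_i^2}(\rho^2-a_ic_i)\,u_i^2 .$$

Summing (3.3) with weights $t_i/h_i^2$ and using (3.2), we obtain

$$V(v)\le\rho^2V(u)+o(\|u\|^2).$$

The sum of $V$ over the columns in $J$ is unchanged by the factor $O_k$ in (2.3). Each outer iteration therefore multiplies this sum by at most $\rho^2+o(1)$. This proves (3.1).

For equality, suppose first that $\alpha\ge E_m$. We may assume $\alpha>0$. Take the other columns exact, and start the active column in the plane of $x_j$ and $x_{p+1}$. This plane is invariant under $A$ and $B$, so the inner problem is one-dimensional and the first CG step solves it. On this plane $F(u)=a_{p+1}u$. Lemma 2.2, applied to the plane with one CG step and $l=2$, gives $\theta=\alpha$.

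Suppose next that $E_m>\alpha$. We adapt the construction of [Gree79]. Since $q$ minimizes the convex function $\max_i c_i^2$, there are weights $\pi_i\ge0$, not all zero and supported where $|c_i|=E_m$, such that

$$\sum_i\pi_ic_ih_it_i^{\,l}=0,\qquad 0\le l<m.\tag{3.4}$$

On their support, $c_i-a_i$ is nonzero and has the sign of $c_i$. We can thus choose $u$, zero off that support, with

$$u_i^2=\frac{\pi_ih_i^2c_i}{t_i(c_i-a_i)} .$$

Now $1-t_iq(t_i)=(t_i/h_i)(c_i-a_i)$. Hence (3.4) says that $u-Mq(M)u$ is orthogonal to $\mathcal K_m$, and so $d(u)=q(M)u$. This residual is nonzero, which implies $\dim\mathcal K_m=m$.

The components of $F(u)$ are $c_iu_i$, and their squares are $E_m^2u_i^2$. The same argument therefore applies to $F(u)$, and gives $F^2(u)=E_m^2u$. Lemma 2.2 yields $\theta=E_m$. □

COROLLARY 3.2. *Let $B=I$ and $\nu<\lambda$. If every solve for the columns in $J$ takes at least*

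$$\sqrt{\frac{\lambda_n-\lambda_{p+1}}{2(\lambda-\nu)}}$$

*CG steps, and at least one, then $\theta\le\alpha$.*

*Proof.* For $B=I$,

$$E_m=\min\Bigl\{\max_{i>p}|C(\lambda_i)|:\ \deg C\le m,\ C(\lambda)=1\Bigr\}.\tag{3.5}$$

If $\lambda_n=\lambda_{p+1}$, this is zero. Otherwise put $\xi=(\lambda_{p+1}-\lambda)/(\lambda_n-\lambda_{p+1})$. Then

$$1/E_m\ge T_m(1+2\xi)\ge1+2m^2\xi\ge1+\frac{\lambda_{p+1}-\lambda}{\lambda-\nu}=\frac1\alpha. \qquad\square$$

The value (3.5) does not depend on the shift. For $B=I$, the worst case thus has two regimes. While $E_m\ge\alpha$, replacing the constant shift by Ritz shifts gains nothing. Once $E_m\le\alpha$, further CG steps gain nothing.

THEOREM 3.3. *The bound (3.1) fails for the basic algorithm on a noncommuting pencil with $n=3$ and $p=m=1$.*

*Proof.* For any positive definite matrices $H$ and $M-H$, the pencil

$$A=1\oplus M,\qquad B=1\oplus(M-H),\qquad p=1,\tag{3.6}$$

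has $\lambda=\lambda_1=1$ and, for $\nu=0$, the reduced operators $M$ and $H$. Also $1-\alpha=\min u^THu/u^TMu$.

Let $\eta>0$ be small, $\delta=\eta^3$ and $H=\operatorname{diag}(\delta,1)$. Put

$$(\xi_i)=(8,4,-3),\qquad(\mu_i)=\Bigl(\frac12,-\frac34,-\frac83\Bigr),\qquad\omega_i=\frac{1-\mu_i}{1-\delta\mu_i}.$$

Let $f$ be the quadratic with $f(\xi_i)=(1+\eta^2\xi_i^2)/\omega_i$. Define $M$ by $u^TMu=f(\xi)$ for $u=(1,\eta\xi)^T$. As $\eta\to0$, the coefficients of $f$ tend to those of

$$(339\xi^2+167\xi+684)/11858 ,$$

which has no real zero. Since $u^THu=\eta^3+\eta^2\xi^2$, the matrix $M-H$ is positive definite for small $\eta$. Moreover, $f(\xi)\le(1+\xi^2)/3$ and $u^THu\ge\delta(1+\xi^2)$. Thus

$$\alpha\le1-3\delta,\qquad E_1=\frac{1-\delta}{1+\delta}=1-2\delta+O(\delta^2).$$

At $u=(1,\eta\xi_i)^T$ the CG step is $d=\omega_iu$. It multiplies $\xi$ by $(1-\omega_i)/(1-\delta\omega_i)=\mu_i$, so $F$ permutes the three directions cyclically. By Lemma 2.2, some run has

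$$\theta=\prod_{i=1}^3(1-\delta\omega_i)^{1/3}=1-\tfrac{71}{36}\delta+o(\delta).$$

For small $\eta$, this exceeds both $\alpha$ and $E_1$. □

## 4. Terminating on the error estimate

The test of [SaWi82, §2.4] estimates the squared error of $d_m$ by $\Delta_{m+1}$. It returns $d_m$ for the first $m\ge1$ such that

$$\Delta_{m+1}\le\gamma^2\Delta_1 .\tag{4.1}$$

There the tolerance is computed from Ritz values. Here we fix $\gamma\in(0,1)$. We also assume that $\lambda$ is simple, so that $O_k=\pm1$ in (2.3).

The analysis rests on the function

$$\phi(u)=\frac{\|u\|^4}{u^TMu},\qquad\phi(0)=0 .$$

It is continuous, even, homogeneous of degree two, and comparable to $\|u\|^2$. For the right-hand side $u$, it equals $\Delta_1$. The next lemma restates the classical formula for the diagonal of the Lanczos matrix.

LEMMA 4.1. *If $m\ge1$ and $s=s_m\ne0$, then*

$$\frac1{\phi(s)}=\frac1{\Delta_m}+\frac1{\Delta_{m+1}}.\tag{4.2}$$

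*Proof.* The products of $M$ with steps $m$ and $m+1$ are $s_{m-1}-s$ and $s-s_{m+1}$. The $M$-inner products of $s$ with these steps are therefore $-\|s\|^2$ and $\|s\|^2$. Expanding $s$ in the two $M$-orthogonal steps gives $s^TMs=\|s\|^4(1/\Delta_m+1/\Delta_{m+1})$. □

### 4.1. Ritz shifts

By (4.2), a small estimate at the end of one solve forces a small $\Delta_1$ at the start of the next, if the residual is carried over. A premature stop then tightens the next test.

THEOREM 4.2. *Let $B$ be any positive definite matrix and let $\lambda$ be simple. Use the test (4.1), with shifts that tend to $\lambda$.*

(i) *The rate satisfies $\theta\le\gamma$.*

(ii) *Let $N_k$ count the CG steps for this column in the first $k$ iterations, including the look-ahead steps, and let $\kappa$ be the condition number of $H$. Then*

$$\limsup_k\|r^{(k)}\|^{1/N_k}\le\gamma^{1/(1+m_*)},\qquad m_*=\tfrac12\sqrt\kappa\,\operatorname{arccosh}(1/\gamma).$$

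(iii) *With Ritz shifts, $\theta$ can be arbitrarily close to $\gamma$, even for $B=I$, $n=5$ and $p=1$.*

The number $m_*$ is the a priori count that Theorem 1.1 gives for a true error reduction by $\gamma$. The test attains this efficiency, apart from its look-ahead step, without knowing $\kappa$.

*Proof.* Here $H=M$. By (2.3), $u^{(k+1)}=\pm s+o(\|u^{(k)}\|)$, where $s$ is the residual at which the $k$th solve stops. Let $\phi_k$ be defined from $M_k$. By (4.1) and (4.2),

$$\phi_k(s)\le\Delta_{m+1}\le\gamma^2\phi_k(u^{(k)}),$$

which is also true if $s=0$. Since $\phi_k/\phi\to1$ uniformly, continuity and homogeneity give

$$\phi(u^{(k+1)})\le(\gamma^2+o(1))\,\phi(u^{(k)}).$$

This proves (i).

For (ii), let $m_k\le n$ be the accepted index in iteration $k$. Theorem 1.1 gives

$$\|u^{(k+1)}\|_{M^{-1}}\le\frac{1+o(1)}{\cosh(2m_k/\sqrt\kappa)}\,\|u^{(k)}\|_{M^{-1}} .$$

Let $\bar m=N_k/k-1$ be the mean of the first $k$ indices. Convexity of $\log\cosh$, together with (i), yields

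$$\log\|u^{(k)}\|\le-k\max\bigl\{\log(1/\gamma),\ \log\cosh(2\bar m/\sqrt\kappa)\bigr\}+o(k).$$

After division by $1+\bar m$, the first term in the maximum decreases with $\bar m$ and the second increases. They agree at $\bar m=m_*$, and (ii) follows.

For (iii), let $0<\rho<\gamma$, $a=1-\rho$ and $b=1+\rho$. For large $L$, take

$$A=\operatorname{diag}(0,\,a,\,b,\,L-b,\,L-a),\qquad u=(1,1,1,1)^T\in\mathcal V .$$

At the four eigenvalues of $M$, the polynomial

$$1-\frac{2t(L-t)}{a(L-a)+b(L-b)}$$

takes the values $\rho_L,-\rho_L,-\rho_L,\rho_L$, where $\rho_L\to\rho$ as $L\to\infty$. This vector of values is orthogonal to $u$ and $Mu$, so it is the second CG residual. Changing the signs of components of $u$ does not change the CG polynomial. Thus $F^2(u)=\rho_L^2u$ for $m=2$.

We have $\Delta_1=8/L$, while

$$\Delta_1+\Delta_2=(1-\rho_L^2)\,u^TM^{-1}u\ge(1-\rho_L^2)/a .$$

Hence $\Delta_2/\Delta_1\to\infty$. Since $\phi(s_2)=\rho_L^2\Delta_1$, (4.2) gives $\Delta_3/\Delta_1\to\rho^2$. For large $L$, therefore,

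$$\Delta_2>\gamma^2\Delta_1>\Delta_3$$

at both points of the cycle, and by continuity nearby. The run supplied by Lemma 2.2 eventually obeys (4.1) with $m=2$. Starting from a sufficiently late iterate gives $\theta=\rho_L$. □

### 4.2. The unshifted algorithm

When $\nu\ne\lambda$, the next right-hand side is $s+(M-H)d$ rather than $s$. The added term can cancel the part of $s$ that made the estimate small, and the test is then deceived at every iteration.

THEOREM 4.3. *Let $0<a<\rho<1$ and $0<\gamma<1$. There are positive definite pencils of order $4$, with $\lambda_1/\lambda_2$ arbitrarily close to $a$, on which the basic algorithm with $p=1$ and the test (4.1) has a run with $\theta=\rho$.*

*Proof.* Put $\delta=(1-\rho)/(1+\rho)$ and $D=\operatorname{diag}(\delta,1,L)$. In (3.6) take

$$M=D+e_2e_3^T+e_3e_2^T,\qquad H=(1-a)D .$$

Since $|2u_2u_3|\le L^{-1/2}u^TDu$, the matrix $M-H$ is positive definite for large $L$, and $\lambda_1/\lambda_2\to a$ as $L\to\infty$.

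Let $\omega=2/((1-a)(1+\delta))$. The inequality $a<\rho$ gives $\delta<1/\omega<1$. Hence there is a unit vector $u=(u_1,u_2,0)^T$, independent of $L$, with $u_2\ne0$ and $u^TMu=1/\omega$. One CG step gives $d=\omega u$ and

$$F(u)=\rho\,(u_1,-u_2,0)^T,\qquad F^2(u)=\rho^2u .$$

The residual $s=u-\omega Mu$ is independent of $L$, and its third component is $-\omega u_2\neq0$. Thus $\phi(s)\to0$ as $L\to\infty$. Since $\Delta_1=\omega$, (4.2) shows that $\Delta_2\to0$. The same holds with $u_2$ replaced by $-u_2$.

For large $L$, the test is therefore satisfied strictly with $m=1$ along the cycle. Lemma 2.2 completes the proof as before. □

For $B=I$, the deterioration is at most logarithmic in the condition number.

THEOREM 4.4. *Let $B=I$, let $\lambda$ be simple, and let $\nu<\lambda$. Put $\kappa=(\lambda_n-\nu)/(\lambda_{p+1}-\nu)$. With the test (4.1),*

$$\theta\le\gamma^{\eta/2},\qquad\eta=\frac{(1-\alpha)(1-\sqrt\gamma)}{\log\bigl(\kappa/((1-\alpha)\gamma)\bigr)} .$$

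*Proof.* Put $\mu=\lambda-\nu$. Then $H=M-\mu I$, and the smallest eigenvalue of $M$ is $\mu/\alpha$. We first treat a solve with the matrix $M$ itself. Let $d=d_m$, $s=s_m$ and $v=u-Hd=s+\mu d$. Define

$$\mathcal E(u)=u^TH^{-1}u,\qquad\tau=\|d\|_M^2/\|u\|_{M^{-1}}^2\in(0,1].$$

The inequalities $(1-\alpha)M\le H\le M$ and $\|u\|_{M^{-1}}^2/\kappa\le\phi(u)\le\|u\|_{M^{-1}}^2$ give

$$\frac{1-\alpha}{\kappa}\,\mathcal E\le\phi\le\mathcal E.\tag{4.3}$$

Since $d^Tu=\|d\|_M^2$, we also have

$$\mathcal E(v)=\mathcal E(u)-2\|d\|_M^2+d^THd\le\bigl(1-(1-\alpha)\tau\bigr)\mathcal E(u).\tag{4.4}$$

Suppose that $\tau<1$, so that $s\neq 0$. We have $s^Td=0$ and $s^TMd=-\|s\|^2$. By (4.2) and $\|d\|_M^2\ge\Delta_m$,

$$v^TMv\ge\frac{\|s\|^4}{\Delta_{m+1}}+\frac{(\|s\|^2-\mu\Delta_m)^2}{\Delta_m}\ge\frac{\|s\|^4}{\Delta_{m+1}} .$$

Furthermore,

$$\mu^2\|d\|^2\le\alpha\mu\tau\|u\|_{M^{-1}}^2,\qquad\|s\|^2\ge\frac\mu\alpha(1-\tau)\|u\|_{M^{-1}}^2 .$$

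Thus $\|v\|^2=\|s\|^2+\mu^2\|d\|^2\le\|s\|^2/(1-\tau)$, and (4.1) implies

$$\phi(v)\le\gamma^2(1-\tau)^{-2}\phi(u).\tag{4.5}$$

Let $W=\mathcal E^{1-\eta}\phi^{\eta}$. Here $0<\eta\le1/2$, because $1-\sqrt\gamma\le\frac12\log(1/\gamma)$. If $\tau\le1-\sqrt\gamma$, then (4.4) and (4.5) give $W(v)\le\gamma^\eta W(u)$. Otherwise, (4.3) and (4.4) give

$$W(v)\le\mathcal E(v)\le e^{-(1-\alpha)(1-\sqrt\gamma)}\Bigl(\frac{\kappa}{1-\alpha}\Bigr)^{\eta}W(u)=\gamma^\eta W(u).$$

For the actual iteration, apply this argument to $M_k$ and $M_k-\mu I$. The corresponding constants converge to $\alpha$, $\kappa$ and $\eta$, and the corresponding functions satisfy $W_k/W\to1$ uniformly. By (2.3),

$$W(u^{(k+1)})\le(\gamma^\eta+o(1))\,W(u^{(k)}).$$

Since $W$ is comparable to $\|u\|^2$, the result follows. □

## 5. An example and remaining questions

Consider the five-point Laplacian on a $31\times31$ interior grid, with $B=I$, $p=1$ and no shift. Its eigenvalues $\lambda_1\approx0.01926$, $\lambda_2\approx0.04806$ and $\lambda_n\approx7.981$ give $\alpha\approx0.40$. After 15 CG steps, the Chebyshev bound guarantees an inner error reduction of only about $0.19$, for which (1.2) is about $0.52$. Corollary 3.2 shows that these 15 steps already give the rate $0.40$ of exact solves. These figures are evaluations of the formulas, not measurements.

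Two points are not settled here. We have not determined the exact worst-case rate for a prescribed number of steps when $A$ and $B$ do not commute. We also do not know whether the logarithm in Theorem 4.4 is necessary.
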